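# The last iterate of Bregman operator splitting with variable stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bregman operator splitting algorithm with variable stepsize (BOSVS) minimizes $\phi(Bu)+\frac12\|Au-f\|^2$, where $\phi$ is convex. With a fixed stepsize and a Lipschitz $\phi$, the objective error of the last iterate after $N$ iterations is $O(N^{-1/2})$. We ask whether the line search preserves this rate, and show that it does not. Let $\lambda=\sigma\rho/(\rho+\beta)$, where $\sigma$ is the line search parameter, $\rho$ the penalty, and $\beta$ the weight of the proximal term. Let $m$ be the memory of the acceptance test in the second half of the run. For Lipschitz $\phi$ and stepsizes of bounded variation, the error is $O((m/N)^{1/2-\lambda/20})$, uniformly in the dimension. For each $N$ there is a problem with polyhedral $\phi$, of dimension growing with $N$, on which a constant trial stepsize is always accepted and the error is at least of order $(m/N)^{1/2-\lambda/6000}$. With Barzilai-Borwein trial steps, the lower bound holds with $m=1$. Thus the loss in the exponent has exact order $\lambda$. The longest memory allowed by the convergence theory admits no uniform rate at all.

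**Keywords** Bregman operator splitting · Line search · Barzilai-Borwein stepsize · Last iterate · Worst-case complexity

## 1 Introduction

Many models in image reconstruction have the form

$$\min_u\ \Psi(u):=\phi(Bu)+\tfrac12\|Au-f\|^2, \tag{1.1}$$

where $\phi$ is convex and real-valued, and $A$ and $B$ are linear. Bregman operator splitting (BOS) [18] introduces the constraint $w=Bu$, applies the alternating direction method of multipliers (ADMM), and replaces $A^{\mathsf T}A$ by $\delta I$ with $\delta>\|A\|^2$.

The BOSVS algorithm of Chen, Hager, Yashtini, Ye, and Zhang [4] accepts smaller values of $\delta$ through a line search. The algorithm has two unusual ingredients. First, the acceptance test has a memory: slack left over from earlier iterations is discounted by factors $\bar\eta_k$ and may pay for a later violation. Second, the $w$-subproblem carries a proximal term of weight $\beta$, although it is strongly convex without it.

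The iterates of BOSVS converge [4], and their averages have objective error $O(1/N)$ [9]. The image that the algorithm returns, however, is the last iterate. For ADMM with fixed parameters, the last iterate has residual $O(N^{-1/2})$ [6, 11], and this order is sharp [3, 6]. The proof uses the monotonicity of the residual, which a line search does not guarantee. The bounds that we know for relative error, variable metric, and adaptive variants concern averages or the best iterate [8, 12, 14, 15]. This leads to the following question. *What does the line search cost at the last iterate, and how does the cost depend on the memory and on $\beta$?*

Let $m_k=1/(1-\bar\eta_k)$ be the memory at iteration $k$. Let $\underline m_N$ and $\overline m_N$ be its minimum and maximum over $N/2\le k\le N$, and put

$$\lambda=\frac{\sigma\rho}{\rho+\beta}.$$

Let $\mathcal E_N$ be the worst normalized objective error after $N$ iterations, over Lipschitz $\phi$, bounded $\|A\|$, all dimensions, and stepsizes of bounded variation (see Sect. 2). We prove that, with constants independent of $N$,

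$$c\left(\frac{\underline m_N}{N}\right)^{\frac12-\frac{\lambda}{6000}}\le \mathcal E_N\le C\left(\frac{\overline m_N}{N}\right)^{\frac12-\frac{\lambda}{20}}. \tag{1.2}$$

This has three consequences.

- The line search loses a power of $N$ relative to BOS for every admissible choice of its parameters. This also happens with the Barzilai-Borwein (BB) trial step [1], on problems where no backtracking occurs.
- The proximal term limits the loss. For the values $\sigma=0.99999$, $\rho=10^{-2}$, $\beta=1$, $\bar\eta_k=1/k$ used in [4], the worst-case exponent lies strictly between $0.4995$ and $0.5$.
- For nondecreasing $m_k$, we have $\mathcal E_N\to0$ if and only if $m_k=o(k)$. The largest discount factor allowed in [4], $\bar\eta_k=(1-1/k)^2$, violates this condition.

The upper bound compares the iterates with each other. Doubling the time index goes back to Crandall and Liggett [5], and related comparisons give last-iterate bounds for subgradient methods [16]. We also use the transportation formula [2] and frequency-domain inequalities in the spirit of [13]. The lower bound uses convex interpolation [17] and Fitzpatrick's representation of a monotone operator by a convex function [7]. Its mechanism is a rotation that speeds up as it contracts, fed by an alternating mode that the line search tolerates.

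### 1.1 Outline of the paper

Section 2 states the algorithm and the assumptions. Section 3 proves the upper bound in (1.2), and Sect. 4 proves the lower bound. Section 5 lists what remains open.

### 1.2 Notation

All spaces are real inner product spaces. The complex spaces of [4] are included by taking the real part of the inner product. In the proofs, $|\cdot|$ is the Euclidean norm and $t^+=\max\{t,0\}$. For sequences, $(Ez)_k=z_{k-1}$, $D=1-E$, and

$$[z,z']_{ij}=\langle z_i-z_j,\ z'_i-z'_j\rangle .$$

The constants in $\lesssim$ and $O(\cdot)$ depend only on the parameters of the algorithm and on the bound $\Lambda$ in (2.2). They never depend on $N$, $B$, $\phi$, the dimension, or the $\bar\eta_k$.

## 2 The algorithm

> **BOSVS.** Choose $\tau,\eta>1$, $\ C_0,\beta,\rho,\delta_{\min}>0$, $\ \sigma\in(0,1)$, $\ 0\le\bar\eta_k\le(1-1/k)^2$, and $(u^1,w^1,b^1)$. Put $Q_1=0$ and $\delta_0=1$. For $k=1,2,\dots$:
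>
> **Step 1.** Select a trial value $\delta_{0,k}\ge\delta_{\min}$.
>
> **Step 2.** Let $\delta_k$ be the first of $\delta_{0,k},\eta\delta_{0,k},\dots$ for which the solution $u^{k+1}$ of
> $$\delta_k(u^{k+1}-u^k)+A^{\mathsf T}(Au^k-f)+B^*\big(b^k+\rho(Bu^{k+1}-w^k)\big)=0$$
> satisfies $Q_{k+1}:=\bar\eta_kQ_k+\Delta_k\ge-C_0/k^2$, where
> $$\Delta_k=\sigma\big(\delta_k\|u^{k+1}-u^k\|^2+\rho\|Bu^{k+1}-w^k\|^2\big)-\|A(u^{k+1}-u^k)\|^2 .$$
>
> **Step 3.** If $\delta_k>\max\{\delta_{k-1},\delta_{\min}\}$, multiply $\delta_{\min}$ by $\tau$.
>
> **Step 4.** $w^{k+1}=\arg\min_w\{\phi(w)+\frac\rho2\|w-Bu^{k+1}-b^k/\rho\|^2+\frac\beta2\|w-w^k\|^2\}$.
>
> **Step 5.** $b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1})$.

The BB trial step is $\delta_{0,1}=\delta_{\min}$ and, with the convention $0/0=0$,

$$\delta_{0,k}=\max\left\{\delta_{\min},\ \frac{\|A(u^k-u^{k-1})\|^2}{\|u^k-u^{k-1}\|^2}\right\},\qquad k\ge2. \tag{2.1}$$

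In [4], the condition in Step 3 is printed as $\delta_k>\delta_{k-1}$. If that condition holds once with $\delta_k=\delta_{\min}\ge\|A\|^2/\sigma$, then it holds at every later iteration and $\delta_k\to\infty$. We therefore use the form above, as in [10].

We assume that (1.1) has a solution $u^*$, and that

$$\|A\|^2\le\Lambda,\qquad \max_{k\le N}\delta_k\le\Lambda,\qquad \sum_{k=2}^N|\delta_k-\delta_{k-1}|\le\Lambda. \tag{2.2}$$

For the rule (2.1), and for $\delta_{0,k}=\delta_{\min}$, this holds with a $\Lambda$ that depends only on $\|A\|$ and the parameters. Indeed, every value $\delta_k\ge\|A\|^2/\sigma$ is accepted. Hence the $\delta_k$ are bounded and $\delta_{\min}$ changes a bounded number of times. Moreover, $\delta_k$ can increase only at such a change or at the following iteration.

Let $w^*=Bu^*$, and let $b^*\in\partial\phi(w^*)$ satisfy $A^{\mathsf T}(Au^*-f)+B^*b^*=0$. Put

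$$R^2=\|u^1-u^*\|^2+\|w^1-w^*\|^2+\|b^1-b^*\|^2+C_0 .$$

Fix the parameters, and fix $\Lambda$ at least four times the initial $\delta_{\min}$. We define $\mathcal E_N$ as the supremum of

$$\frac{\Psi(u^{N+1})-\Psi(u^*)}{R(R+G)}$$

over all finite-dimensional problems with a $G$-Lipschitz $\phi$, all $G$, and all runs that satisfy (2.2).

The substitution $(B,w,b,\beta)\to(\sqrt\rho B,\sqrt\rho\,w,b/\sqrt\rho,\beta/\rho)$, with the matching change of variable in $\phi$, reduces the analysis to $\rho=1$. From now on $\rho=1$, so that $\lambda=\sigma/(1+\beta)$.

## 3 Convergence analysis

We first write the iteration as a perturbed proximal point step. Define

$$x_k=(u_k,w_k,y_k)=(u^{k+1},\,w^k,\,b^k+Bu^{k+1}),\qquad a_k=Au_k .$$

For $k\ge2$, put

$$v_k=x_{k-1}-x_k,\qquad \alpha_k=a_{k-1}-a_k,\qquad P_k=\operatorname{diag}(\delta_k,\beta,1),\qquad g_k=P_kv_k .$$

The norms $\|x\|_k=\langle x,P_kx\rangle^{1/2}$ are uniformly equivalent to $|x|$. Steps 2, 4, and 5 give

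$$s_k:=y_{k-1}-w_k-\beta(w_k-w_{k-1})\in\partial\phi(w_k), \tag{3.1}$$

$$g_k=\big(A^{\mathsf T}(a_{k-1}-f),\,s_k,\,0\big)+Jx_k, \tag{3.2}$$

where $J(u,w,y)=(B^*(y-w),\,Bu-y,\,w-Bu)$ is skew-adjoint. Since $y_{k-1}-y_k=w^k-Bu^{k+1}$, we also have

$$\Delta_k\le\sigma\|v_k\|_k^2-|\alpha_k|^2. \tag{3.3}$$

By (3.2) and the monotonicity of $\partial\phi$, for $i,j\ge2$,

$$[g,x]_{ij}-[Ea,a]_{ij}=[s,w]_{ij}\ge0,\qquad -[Ea,a]_{ij}\le\tfrac12|\alpha_i|^2+\tfrac12|\alpha_j|^2. \tag{3.4}$$

These relations also hold for $j=*$, with $x_*=(u^*,w^*,b^*+w^*)$, $s_*=b^*$, $g_*=0$, and $\alpha_*=0$.

For a fixed stepsize $\delta>\|A\|^2$, the identity in (3.4) with $j=i-1$ shows that $\|v_i\|_i^2-|\alpha_i|^2$ is nonincreasing, which gives the classical rate. Under the line search we use the following weaker substitute.

**Lemma 3.1** *Assume (2.2).*

(I) *For $n\le N$, $\ |x_n-x_*|^2+\sum_{i=2}^n|v_i|^2+|Q_{n+1}|\lesssim R^2$.*

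(II) *For $2\le k<n\le N$, $\ \sum_{i=k+1}^n|v_i|^2\lesssim(n-k)^2|v_k|^2+Q_{k+1}^++R^2/k$.*

*Proof* We have

$$2\langle g_i,x_i-x_j\rangle=\|x_{i-1}-x_j\|_i^2-\|x_i-x_j\|_i^2-\|v_i\|_i^2. \tag{3.5}$$

Together with (3.3) and (3.4), this yields

$$\|x_i-x_j\|_i^2+(1-\sigma)\|v_i\|_i^2\le\|x_{i-1}-x_j\|_i^2-\Delta_i+2|g_j||x_i-x_j|+|\alpha_j|^2 .$$

Since $\Delta_i=Q_{i+1}-\bar\eta_iQ_i$ and $Q_{i+1}\ge-C_0/i^2$, we have $\sum_{i=k+1}^n\Delta_i\ge-Q_{k+1}^+-C_0/k$.

Sum over $k<i\le n$ and apply the discrete Gronwall inequality to the changes of norm, whose total is bounded by (2.2). This gives

$$\max_{k\le i\le n}|x_i-x_j|^2+\sum_{i=k+1}^n|v_i|^2\lesssim|x_k-x_j|^2+Q_{k+1}^++\frac{C_0}k+(n-k)\Big(|g_j|\max_{k\le i\le n}|x_i-x_j|+|\alpha_j|^2\Big).$$

For $j=k$, Young's inequality gives (II).

For (I), take $j=*$ and $k=1$. The inner product of the first $u$-equation with $u^2-u^*$ is

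$$\delta_1\langle u^2-u^1,u^2-u^*\rangle+\langle A(u^1-u^*),A(u^2-u^*)\rangle+\langle y_1-w^1-b^*,\,y_1-b^1-w^*\rangle=0 .$$

Hence $|x_1-x_*|\lesssim R$ and $|Q_2|\lesssim R^2$, which bounds the first two terms in (I). The third is bounded because $-C_0\le Q_{n+1}\le\sum_{i\le n}\Delta_i^+$. □

To exploit $\beta$, we average over $p$ consecutive iterations. Write $\bar z_i=p^{-1}\sum_{l=0}^{p-1}z_{i-l}$, and put

$$\epsilon_i=|\bar\alpha_i|^2+p^{-2}\sum_{l,l'=0}^{p-1}[s,w]_{i-l,\,i-l'} .$$

The average of $[s,w]_{i-l,j-l'}$ over $l,l'$ is nonnegative. It equals $[\bar s,\bar w]_{ij}$ plus one half of each of the double averages in $\epsilon_i$ and $\epsilon_j$. Applying (3.2) to the averaged sequences, we obtain

$$2[\bar g,\bar x]_{ij}\ge-\epsilon_i-\epsilon_j. \tag{3.6}$$

The next lemma shows that, in sums over $i$, the error $\epsilon_i$ is a fraction $O(\lambda)$ of $\|\bar v_i\|_i^2$. Set

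$$\gamma=0.26\lambda,\qquad \mu=\frac1{4(1+\beta)},\qquad \zeta_i=(\delta_i^{1/2}v_i^u,\ v_i^w,\ v_i^y,\ \alpha_i),$$

where the superscripts denote the components of $v_i$. Note that $\gamma>\mu\sigma$.

**Lemma 3.2** *There are integers $2\le p\le r$, a constant $c>0$, and a quadratic form $q$, all depending only on $\sigma$ and $\beta$, with the following properties. For $i\ge r+2$,*

$$\epsilon_i-\gamma\|\bar v_i\|_i^2+\mu\Delta_i\le q(\zeta_i,\dots,\zeta_{i-r})+O\Big(\sum_{l=0}^r|\delta_{i-l}-\delta_{i-l-1}|\cdot\sum_{l=0}^r|v_{i-l}|^2\Big). \tag{3.7}$$

*For every finitely supported sequence $z$,*

$$\sum_{i\in\mathbb Z}q(z_i,\dots,z_{i-r})\le-c\sum_{i\in\mathbb Z}|z_i|^2. \tag{3.8}$$

*Proof* Each form below is a linear combination of inner products of components of finitely many $\zeta_i$. Replacing nearby stepsizes by each other causes the error in (3.7), so we may regard the coefficients as constant.

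By Parseval's identity, the sum of such a form over $i\in\mathbb Z$ is the mean over $\theta\in[-\pi,\pi]$ of a Hermitian form in the Fourier transform $(\hat u,\hat w,\hat y,\hat\alpha)$. We call this Hermitian form the symbol, and treat the four components as independent. Put

$$d=2-2\cos\theta,\qquad S=|\hat u|^2+\beta|\hat w|^2+|\hat y|^2,\qquad \chi=\Big|p^{-1}\sum_{l=0}^{p-1}e^{-\mathrm il\theta}\Big|^2 .$$

By (3.1), the symbol of $[s,w]_{i,i-l}$ is $(1-\cos l\theta)\,n_1$. The symbol of $[g,x]_{i,i-l}-[Ea,a]_{i,i-l}$ is $(1-\cos l\theta)\,n_2$. Here

$$n_1=\frac{2\operatorname{Re}\langle e^{-\mathrm i\theta}\hat y,\hat w\rangle-(2+\beta d)|\hat w|^2}{d}\le\frac{S}{d(2+\beta d)},\qquad n_2=-S-\frac{2\cos\theta}{d}|\hat\alpha|^2 .$$

Let $h$ be a real even trigonometric polynomial, and write $(1-\chi)h=\sum_lc_l(1-\cos l\theta)$. Let $q$ be the form

$$\epsilon_i-\gamma\|\bar v_i\|_i^2+\mu\big(\sigma\|v_i\|_i^2-|\alpha_i|^2\big)+\sum_lc_l\big([g,x]-[Ea,a]-[s,w]\big)_{i,i-l}.$$

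The last sum vanishes along the iteration by (3.4), so (3.7) follows from (3.3). The symbol of $q$ is

$$(1-\chi)\big((1-h)n_1+hn_2\big)+\chi|\hat\alpha|^2-\gamma\chi S+\mu\big(\sigma S-|\hat\alpha|^2\big). \tag{3.9}$$

It remains to make (3.9) uniformly negative definite. The forms $(1-\chi)n_1$ and $(1-\chi)n_2$ are bounded. By uniform approximation, it therefore suffices to find a continuous even $h$.

First set $\chi=0$ in (3.9). For $|\theta|\ge\pi/2$ we have $n_1\le\mu S$ and $n_2\le-S+\frac12|\hat\alpha|^2$. With $h=(1+\sigma)\mu$, the symbol is at most

$$-(1+\sigma)\mu^2S-\tfrac12(1-\sigma)\mu|\hat\alpha|^2 .$$

By continuity, this value of $h$ works for $|\theta|\ge\theta_1$, with some $\theta_1\in(0,\pi/2)$. The value $h=1$ works for $0<|\theta|\le\pi/2$, where $n_2\le-S$. Interpolate between the two values on $\theta_1\le|\theta|\le\pi/2$.

As $p\to\infty$, $\chi\to0$ uniformly on $|\theta|\ge\theta_1$. Hence (3.9) itself is negative definite there for large $p$.

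For $|\theta|\le\theta_1$ we have $h=1$. The coefficient of $S$ is at most $\mu\sigma-\gamma<0$, and the coefficient of $|\hat\alpha|^2$ is

$$\chi-\mu-2\cos\theta\,(1-\chi)/d .$$

This is at most $-\mu/2$ if $\chi\le\mu/2$. If $\chi>\mu/2$, then $|\theta|=O(1/p)$ and $(1-\chi)/d\gtrsim p^2$, so the same bound holds for large $p$. □

We now choose weights for (3.6). Let

$$\kappa=1-\lambda/10,\qquad \mathcal L\psi=\tfrac12\psi''+\tfrac12y\psi'+(\kappa+\tfrac12)\psi .$$

The function $\psi_0(y)=|y|^{2\kappa}e^{-y^2/2}$ satisfies $y^2\mathcal L\psi_0=\kappa(2\kappa-1)\psi_0$, and $\kappa(2\kappa-1)\le1-0.28\lambda<1-\gamma$. Cut $\psi_0$ off smoothly near $0$ and near infinity, and normalize. This gives a smooth even $\psi\ge0$, positive on $[1,2]$ and supported in some $[-Y,Y]$, with

$$\int\psi=1,\qquad \int y^2(\mathcal L\psi)^+\,dy<1-\gamma. \tag{3.10}$$

Let $T=T_0\overline m_N$, where $T_0$ is a large constant fixed at the end, and suppose that $T\le N$. Until $T_0$ is fixed, the implied constants do not depend on it. Put

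$$i_0=\lceil N/2\rceil,\qquad t_i=T+2(N-i),\qquad \Omega_i=t_i^{-\kappa},$$

$$W_{ij}=t^{-\kappa-1/2}\,\psi\big((i-j)/\sqrt t\,\big),\qquad t=T+2N-i-j .$$

When $|i-j|=O(\sqrt t)$, the numbers $t$, $t_i$, and $t_j$ agree up to a factor $1+O(T^{-1/2})$. For $i_0\le n\le N$, define

$$H_n=R^2N^{-\kappa}+\sum_{i=i_0}^n\Omega_i|v_i|^2,\qquad \Phi_n=\sum_{j=i_0}^nW_{nj}\|\bar x_n-\bar x_j\|_n^2,$$

$$Z_n=H_n+\max\big\{\Omega_i|x_i-x_j|^2:\ i_0\le i\le n,\ \ 0\le i-j\le3Y\sqrt{t_i}\big\}.$$

The variation of the stepsize enters through

$$e_k=\sum_{l=0}^r|\delta_{k-l}-\delta_{k-l-1}|+t_k^{-1/2}\sum_{0\le l\le3Y\sqrt{t_k}}|\delta_{k-l}-\delta_{k-l-1}| .$$

By (2.2), $\sum_{k=i_0}^Ne_k\lesssim1$. Finally, put

$$\mathcal R_n=R^2N^{-\kappa}+\sum_{k=i_0}^ne_kZ_k+T^{-1/2}Z_n .$$

**Lemma 3.3** *If $T_0$ is sufficiently large, then for $i_0+r<n\le N$,*

$$\Phi_n+H_n\lesssim\mathcal R_n+(H_n-H_{n-r-1}). \tag{3.11}$$

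*Proof* For $n\le3N/4$, Lemma 3.1(I) gives $\Phi_n+Z_n\lesssim R^2N^{-\kappa}$. So let $n>3N/4$, and put $I=[i_0,n]$ and $\omega_i=\sum_{j\in I}W_{ij}$.

For $i\in I$ we have $\Omega_i/3\le\omega_i\le2\Omega_i$. If $i$ is at distance at least $2Y\sqrt{t_i}$ from both ends of $I$, then $\omega_i=(1+O(T^{-1/2}))\Omega_i$. Shifting $j$ by one gives

$$\omega_{i+1}-\omega_i=W_{i+1,i_0}-W_{in}+O(\Omega_i/t_i). \tag{3.12}$$

*The line search.* Since $1-\bar\eta_{i+1}\ge T_0/T$, (3.12) implies $\bar\eta_{i+1}\omega_{i+1}\le\omega_i+W_{i+1,i_0}$. Summation by parts gives

$$\sum_{i\in I}\omega_i\Delta_i=\omega_nQ_{n+1}-\omega_{i_0}\bar\eta_{i_0}Q_{i_0}+\sum_{i=i_0}^{n-1}(\omega_i-\bar\eta_{i+1}\omega_{i+1})Q_{i+1}\ge-O(R^2N^{-\kappa}).$$

Here we used $-C_0/i^2\le Q_{i+1}\lesssim R^2$ and $\sum_iW_{i+1,i_0}\lesssim N^{-\kappa}$.

Apply (3.8) to the sequence equal to $\omega_i^{1/2}\zeta_i$ on $I$ and to zero elsewhere. By (3.12), $\omega_{i+1}/\omega_i=1+O(T^{-1/2})$, so moving the weights outside $q$ costs $O(T^{-1/2}H_n)$. The terms at the two ends of $I$ cost $O(R^2N^{-\kappa}+H_n-H_{n-r-1})$. Thus (3.7) yields, for some $c'>0$,

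$$\sum_{i\in I}\omega_i\big(\epsilon_i-\gamma\|\bar v_i\|_i^2\big)+c'H_n\le O(\mathcal R_n+H_n-H_{n-r-1}). \tag{3.13}$$

*The double sum.* Multiply (3.6) by $W_{ij}/2$ and sum over $I\times I$. By symmetry,

$$0\le\sum_{i,j\in I}2W_{ij}\langle\bar g_i,\bar x_i-\bar x_j\rangle+\sum_{i\in I}\omega_i\epsilon_i .$$

Every squared distance that will occur for a pair $(i,j)$ is $O(Z_k/\Omega_k)$, where $k=\max\{i,j\}$. Also $W_{ij}=O(\Omega_kt_k^{-1/2})$ and $W_{i+1,j}-W_{ij}=O(\Omega_kt_k^{-1})$.

Replace $\bar g_i$ by $P_i\bar v_i$, use the identity (3.5) for the averaged sequence, and sum by parts in $i$, replacing $\|\cdot\|_{i+1}$ by $\|\cdot\|_i$. The two replacements cost $O(\sum e_kZ_k)$. The left boundary term is $O(R^2N^{-\kappa})$, and the column $j=n$ contributes $O(T^{-1/2}Z_n)$. We obtain

$$\Phi_n+\sum_{i\in I}\omega_i\big(\|\bar v_i\|_i^2-\epsilon_i\big)\le\sum_{i_0\le i,j<n}(W_{i+1,j}-W_{ij})\|\bar x_i-\bar x_j\|_i^2+O(\mathcal R_n). \tag{3.14}$$

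On the right, replace $\|\cdot\|_i$ by the smallest of the norms $\|\cdot\|_l$ with $l$ between $i$ and $j$, endpoints included. This again costs $O(\sum e_kZ_k)$. The distance is now symmetric in $i$ and $j$, so its coefficient may be replaced by

$$\tfrac12(W_{i+1,j}+W_{i,j+1})-W_{ij}=t^{-\kappa-3/2}\Big((\mathcal L\psi)\big((i-j)/\sqrt t\,\big)+O(t^{-1/2})\Big).$$

The left side vanishes when $|i-j|>Y\sqrt t+1$.

The pairs within $4Y\sqrt t$ of an end of $I$ contribute $O(T^{-1/2}Z_n)$. For the other pairs, discard the negative coefficients and bound the squared distance by

$$|i-j|\sum_{\min\{i,j\}<l\le\max\{i,j\}}\|\bar v_l\|_l^2 .$$

A given $l$ occurs in at most $|i-j|$ pairs with a given value of $i-j$. Hence the total coefficient of $\|\bar v_l\|_l^2$ is at most

$$\omega_l\Big(\int y^2(\mathcal L\psi)^+\,dy+O(T^{-1/2})\Big)\le(1-\gamma)\,\omega_l,$$

by (3.10). Therefore (3.14) gives

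$$\Phi_n\le\sum_{i\in I}\omega_i\big(\epsilon_i-\gamma\|\bar v_i\|_i^2\big)+O(\mathcal R_n).$$

Adding (3.13) completes the proof. □

**Theorem 3.4** *Suppose that (1.1) has a solution, that (2.2) holds, and that $N\ge4$. Then*

$$|v_N|\lesssim R\,(\overline m_N/N)^{\frac12-\frac\lambda{20}}. \tag{3.15}$$

*With $b=b^N+Bu^{N+1}-w^N$, the same bound holds for the residual in the optimality conditions,*

$$|Bu^{N+1}-w^N|+\operatorname{dist}\big(b,\partial\phi(w^N)\big)+|A^{\mathsf T}(Au^{N+1}-f)+B^*b| .$$

*If $\phi$ is $G$-Lipschitz, then*

$$\Psi(u^{N+1})-\Psi(u^*)\lesssim R(R+G)\,(\overline m_N/N)^{\frac12-\frac\lambda{20}} .$$

*Proof* If $T>N$, then (3.15) follows from Lemma 3.1(I). Assume that $T\le N$.

For $i_0\le j\le N$ we have $\bar\eta_j\Omega_j\le\Omega_{j-1}$ and $Q_{j+1}^+\le\bar\eta_jQ_j^++\|v_j\|_j^2$. Hence $\Omega_kQ_{k+1}^+\lesssim H_k$. Since $\Omega_{k+L}\le(1+L)\Omega_k$, Lemma 3.1(II) gives

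$$H_{k+L}\lesssim L^3H_k\qquad(i_0\le k<k+L\le N). \tag{3.16}$$

In particular, $Z_k\lesssim Z_{k-1}$.

We next remove the last term of (3.11). Let $n>3N/4$, and let $L$ be a large constant. By (3.16), one of the indices $n'=n-l(r+1)$, $0\le l<L$, satisfies

$$H_{n'}/H_{n'-r-1}\le\big(O(L^3)\big)^{1/L}.$$

The right side tends to $1$ as $L\to\infty$. For a suitable fixed $L$, the last term of (3.11) at $n'$ can therefore be absorbed on the left, and $H_{n'}\lesssim\mathcal R_{n'}\le\mathcal R_n$. By (3.16), $H_n\lesssim\mathcal R_n$, and then (3.11) gives $\Phi_n\lesssim\mathcal R_n$. Both bounds are immediate for $n\le3N/4$.

Suppose that $i>2N/3$ and $0\le i-j\le\sqrt{t_i}/4$. Since $\psi>0$ on $[1,2]$, there are $\gtrsim\sqrt{t_i}$ indices $l\in[i_0,j]$ for which both $W_{il}$ and $W_{jl}$ are $\gtrsim\Omega_it_i^{-1/2}$. Averaging the triangle inequality over these $l$ gives

$$\Omega_i|\bar x_i-\bar x_j|^2\lesssim\Phi_i+\Phi_j .$$

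A bounded number of such steps covers the range $i-j\le3Y\sqrt{t_i}$. Moreover, $\Omega_i|x_i-\bar x_i|^2\lesssim H_i$. Consequently,

$$Z_n\lesssim H_n+\max_{k\le n}\Phi_k\lesssim\mathcal R_n .$$

Now fix $T_0$ so large that the term $T^{-1/2}Z_n$ in $\mathcal R_n$ can be absorbed. We obtain

$$Z_n\lesssim R^2N^{-\kappa}+\sum_{k=i_0+1}^ne_kZ_{k-1}.$$

Gronwall's inequality gives $T^{-\kappa}|v_N|^2\le Z_N\lesssim R^2N^{-\kappa}$, which is (3.15).

By (3.2), the residual is $O(|v_N|)$. Finally, convexity gives

$$\Psi(u_N)-\Psi(u^*)\le G|Bu_N-w_N|+\langle s_N,w_N-w^*\rangle+\langle A^{\mathsf T}(a_N-f),u_N-u^*\rangle .$$

By (3.2), the last two terms add up to

$$\langle g_N,x_N-x_*\rangle-\langle b^*,Bu_N-w_N\rangle-\langle\alpha_N,A(u_N-u^*)\rangle .$$

Since $|b^*|\le G$, the error is $O((R+G)|v_N|)$. □

## 4 Slowly converging examples

After rescaling $u$, $A$, and $B$, we may assume that $\delta_{\min}=1$. We take $f=0$ and write iteration indices as subscripts; the shifted notation of Sect. 3 is no longer used. With $\delta_k=1$, the iteration is equivalent to

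$$(D+A^{\mathsf T}AE)u+B^*(b+Dw)=0,\qquad Db=Bu-w,\qquad s=b-\beta Dw, \tag{4.1}$$

together with $s_k\in\partial\phi(w_k)$. We construct solutions of (4.1) first, and then find $\phi$ by interpolation.

Any sequence $z$ in a Hilbert space generates solutions of the following two kinds, as substitution shows.

- A *primal block* has $A=\sqrt L\,I$ and $B=\ell I$. With $\Pi=(D+LE)/\ell^2$, it is given by
$$u=\ell^{-1}(1-D^2)z,\qquad w=(1+D\Pi)z,\qquad b=-(\Pi+D)z .$$
- A *dual block* has no $u$-variable. It is given by $b=z$ and $w=-Dz$, so that $s=z+\beta D^2z$.

We call *slow block* the primal block with $L=0$ and $\ell^{-2}=1+\beta$, applied to $z/c_\beta$, where $c_\beta=\sqrt{2(1+\beta)}$. For this block,

$$u=\frac{(1-D^2)z}{\sqrt2},\qquad w=\frac{z+(1+\beta)D^2z}{c_\beta},\qquad s=-c_\beta\Big(Dz+\frac\beta2D^3z\Big). \tag{4.2}$$

Blocks are combined by orthogonal direct sums.

Let $\xi:\mathbb R\to L^2(\mathbb R)$ be a curve of translated Gaussians, scaled so that

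$$\langle\xi(y),\xi(y')\rangle=K(y-y'),\qquad K(y)=e^{-y^2/2}.$$

We redefine $\kappa$, $T$, and $t_k$ for this section. Put

$$\varepsilon=\lambda/9000,\qquad \kappa=1-3\varepsilon,\qquad X(t)=t^{\kappa/2}\,\xi\big(2\sqrt{\varepsilon t}\,\big),$$

and, for $k\le N+1$ and a large $T$,

$$t_k=T+N+1-k,\qquad X_k=X(t_k),\qquad V_k=\varepsilon t_k^{\kappa-1}.$$

As $k$ increases, $|X_k|$ decreases, while the squared speed, which is asymptotic to $V_k$, increases. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $N$ and in all indices.

**Lemma 4.1** *Let a slow block and a dual block both be generated by $X_k$, and let $(u,w,s)$ denote their sum. Let $\varphi_k$ be the value of $\langle s_k,w_k\rangle$ in the dual block alone. There is a continuous function $F\ge-18\varepsilon$ with $F(0)=0$ such that*

$$\varphi_i-\varphi_j-\langle s_j,w_i-w_j\rangle=\tfrac12(V_i+V_j)\big(F(y_{ij})+o(1)\big),\qquad y_{ij}=2\sqrt\varepsilon\,(\sqrt{t_i}-\sqrt{t_j}).$$

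*Moreover, $|Du_k|^2=(\frac12+o(1))V_k$, and $0<\varphi_k<\langle s_k,w_k\rangle$ for large $T$.*

*Proof* Let $t,t'\ge T$ and $y=2\sqrt\varepsilon(\sqrt t-\sqrt{t'})$. Differentiating $\langle X(t),X(t')\rangle=(tt')^{\kappa/2}K(y)$ gives, for derivatives of bounded order,

$$|\langle X^{(l)}(t),X^{(l')}(t')\rangle|\lesssim t^{(\kappa-l)/2}\,t'^{(\kappa-l')/2}\,e^{-y^2/4}.$$

The ratio $t/t'$ lies between the two numbers $(1+|y|/(2\sqrt{\varepsilon T}))^{\pm2}$. Hence inner products of total order $l+l'\ge3$ are $o(t^{\kappa-1})$ and $o(t'^{\kappa-1})$. In terms of order two that carry a Gaussian factor, we may exchange $t$ and $t'$ with the same error.

By (4.2) and the formulas for the dual block, the expression in the lemma is therefore

$$\langle-DX_i+DX_j,\ X_i-X_j\rangle+o(V_i+V_j).$$

Up to third derivatives, $-DX_k=X'(t_k)+\frac12X''(t_k)$. Direct differentiation gives

$$\langle X'(t)-X'(t'),X(t)-X(t')\rangle=\frac\kappa2(t^{\kappa-1}+t'^{\kappa-1})-(tt')^{\kappa/2}\Big(\frac\kappa{2t}+\frac\kappa{2t'}+\frac{y^2}{2\sqrt{tt'}}\Big)K(y),$$

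$$\langle X''(t),X(t)-X(t')\rangle=\varepsilon t^{\kappa-1}\big(K''(0)-K''(y)+o(1)\big).$$

This proves the asymptotic formula, with

$$F=\varepsilon^{-1}\big(\kappa(1-K)-\tfrac12y^2K\big)-1+(1-y^2)K .$$

Put $z=1-K\in[0,1)$. Then $\frac12y^2K=-(1-z)\log(1-z)\le z-z^2/2$. Since $1-\kappa=3\varepsilon$,

$$F\ge\frac{z^2}{2\varepsilon}-6z\ge-18\varepsilon .$$

The same estimates give $|DX_k|^2=(1+o(1))V_k$. They also show that both $\varphi_k$ and $\langle s_k,w_k\rangle-\varphi_k$ equal $\frac12(\kappa/\varepsilon-1+o(1))V_k$. The remaining claims follow. □

The data of Lemma 4.1 miss the subgradient inequality by at most about $9\varepsilon(V_i+V_j)$. An alternating mode repairs this defect.

**Lemma 4.2** *There are a primal block with $L=4$, a slow or dual block, an integer $n$, and a number $\nu\ge0$ with the following properties. Generate the first block by $(-1)^k\xi(k/n)$ and the second by $\nu\xi(k/n)$. For their sum, $\Gamma(l)=\langle s_k,w_{k+l}\rangle$ is independent of $k$, and*

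$$\Gamma(0)>\frac1{4(1+\beta)},\qquad \Gamma(l)<\Gamma(0)\ \ (l\ne0),\qquad \lim_{|l|\to\infty}\Gamma(l)=0,\qquad |ADu_k|^2\le54 .$$

*Proof* Put $\varrho=1/(1+\beta)$ and $\ell^2=8/(2+\varrho)$. For an exactly alternating generator we have $E=-1$, $D=2$, and $\Pi=-(2+\varrho)/4$. The primal block then has

$$w=-\tfrac\varrho2z,\qquad s=-\big(\tfrac12+\tfrac{3\varrho}4\big)z,\qquad |ADu|^2=18(2+\varrho)|z|^2 .$$

Let $\Gamma_0=\frac\varrho2(\frac12+\frac{3\varrho}4)$, so that $\Gamma_0>\varrho/4$.

For the generator $(-1)^k\xi(k/n)$, the correlation $\langle s_k,w_{k+l}\rangle$ is $(-1)^l$ times a fixed finite combination of the values $K((l+j)/n)$. With $y=l/n$, Taylor's formula writes it as

$$(-1)^l\big(\Gamma_0K(y)+\Gamma_1K'(y)/n+r_n(y)/n^2\big).$$

Here $\Gamma_1$ is independent of $n$, and $r_n$ is bounded in $C^1$ uniformly in $n$.

For the generator $\nu\xi(k/n)$, the correlation is $\nu^2K'(y)/n$ in a slow block and $-\nu^2K'(y)/n$ in a dual block, with remainders of the same kind. Choose the block and $\nu$ so that this term equals $-\Gamma_1K'(y)/n$.

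For even $l\ne0$, the first-order terms cancel, and

$$\Gamma(0)-\Gamma(l)=\Gamma_0(1-K(y))+O\big(n^{-2}\min\{|y|,1\}\big).$$

This is positive for large $n$, because $|y|\ge1/n$ and $1-K(y)\ge\frac13\min\{y^2,1\}$. For odd $l$,

$$\Gamma(0)-\Gamma(l)=\Gamma_0(1+K(y))+O(1/n)>0 .$$

The other claims follow from $\Gamma(0)\to\Gamma_0$ as $n\to\infty$, the decay of $K$, and $18(2+\varrho)<54$. □

**Theorem 4.3** *Fix the parameters of BOSVS and let $N\ge4$.*

(I) *For the trial step $\delta_{0,k}=\delta_{\min}$, there are a starting point and a finite-dimensional problem (1.1), with $\|A\|^2=4\delta_{\min}$ and a polyhedral $G$-Lipschitz $\phi$, such that $\delta_k=\delta_{\min}$ for all $k\le N$ and*

$$\Psi(u^{N+1})-\Psi(u^*)\gtrsim R(R+G)\,(\underline m_N/N)^{\frac12-\frac\lambda{6000}} .$$

(II) *For the BB trial step (2.1), the same statement holds with $\underline m_N$ replaced by $1$, for every choice of the $\bar\eta_k$.*

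*Proof* Let $m=\underline m_N$ in case (I) and $m=1$ in case (II). The restriction on $\bar\eta_k$ implies $m\le N/2$. Take $T=T_0m$, where $T_0$ is a large constant.

*The function $\phi$.* Form the sum of the two blocks of Lemma 4.1 and the two blocks of Lemma 4.2, with the generators of the latter multiplied by $(\sigma V_k/120)^{1/2}$. Let $(u,w,s)$ now denote this sum, and put

$$\phi_k=\varphi_k+\frac\sigma{240}\Gamma(0)V_k .$$

Since $V_{k+1}/V_k=1+o(1)$, the slack $S_{ij}=\phi_i-\phi_j-\langle s_j,w_i-w_j\rangle$ satisfies

$$S_{ij}=\frac{V_i+V_j}2\Big(F(y_{ij})+\frac\sigma{120}\Gamma(0)+o(1)\Big)-\frac\sigma{120}\sqrt{V_iV_j}\,\Gamma(i-j).$$

Choose $l_0$ such that $\Gamma(0)-|\Gamma(l)|>1/(4(1+\beta))$ for $|l|>l_0$. For $|i-j|>l_0$,

$$S_{ij}\ge\frac{V_i+V_j}2\Big(\frac\lambda{480}-\frac\lambda{500}+o(1)\Big)>0 .$$

For $0<|i-j|\le l_0$, we have $y_{ij}=o(1)$ and $V_i/V_j=1+o(1)$, so

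$$S_{ij}=\frac\sigma{120}V_j\big(\Gamma(0)-\Gamma(i-j)+o(1)\big)>0 .$$

Also $0<\phi_k<\langle s_k,w_k\rangle$. It follows that

$$\phi^\circ(w)=\max\Big\{0,\ \max_{1\le j\le N+1}\big(\phi_j+\langle s_j,w-w_j\rangle\big)\Big\}$$

satisfies $\phi^\circ(0)=0$ and $s_k\in\partial\phi^\circ(w_k)$ for $1\le k\le N+1$. Its Lipschitz constant is $O(N^{\kappa/2})$. We restrict each block to the span of the finitely many vectors that it uses.

For large $T_0$, the two lemmas also give

$$\sigma|Du_k|^2-|ADu_k|^2\ge\sigma\Big(\frac12-\frac{54}{120}+o(1)\Big)V_k\ge\frac\sigma{40}V_k. \tag{4.3}$$

*A growing mode.* Append one scalar block with $A=2$, $B=\sqrt3/2$, and regularizer $N^{\kappa/2}|w|$. In this block, take

$$u_k=h(-2)^{k-N-1},\qquad w_k=0,\qquad b_k=s_k=u_k/\sqrt3,\qquad h^2=c_1mV_{N+1},$$

where $c_1\in(0,1)$ is a small constant. These sequences solve (4.1). Since $h^2\le N^\kappa$, $s_k$ is a subgradient of the regularizer at $0$.

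Let $\phi$ be the sum of $\phi^\circ$ and this regularizer. Then $(u^*,w^*,b^*)=0$ satisfies the optimality conditions, $\Psi(u^*)=0$, and $R+G\lesssim N^{\kappa/2}$. The subproblems of BOSVS have unique solutions. Hence the algorithm produces our sequences, provided that it selects $\delta_k=1$ for all $k\le N$.

*The line search.* By (4.3), for the full sequence,

$$\Delta_k\ge\sigma|Du_{k+1}|^2-|ADu_{k+1}|^2\ge\frac\sigma{40}V_{k+1}-9h^24^{k-N}. \tag{4.4}$$

Note that $V_{k+1}\ge V_{N+1}/(1+N-k)$.

In case (II), the right side of (4.4) is positive if $c_1$ is small. Every BB quotient is then below $1$, so each trial step equals $1$. It is accepted because $Q_{k+1}\ge0$.

In case (I), write

$$Q_{k+1}=\sum_{j\le k}\Delta_j\prod_{j<i\le k}\bar\eta_i .$$

The negative terms in (4.4) contribute at least $-12h^24^{k-N}$. The positive terms contribute $\gtrsim mV_{N+1}2^{k-N}$, for the following reason.

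- If $N-k>m/2$, the term $j=k$ suffices.
- If $N-k\le m/2$, use the last $\lceil m/2\rceil$ terms. For each of them $V_{j+1}\ge V_{N+1}/2$, and the product of the discount factors is at least $1/2$, since each factor is at least $1-1/m$.

Thus $Q_{k+1}\ge0$ for small $c_1$, and again every trial step is accepted. In neither case does Step 3 change $\delta_{\min}$.

Finally, the scalar block gives

$$\Psi(u^{N+1})\ge N^{\kappa/2}\,\frac{\sqrt3}2\,h\gtrsim(Nm)^{\kappa/2}\gtrsim R(R+G)(m/N)^{\kappa/2},$$

and $\kappa/2=\frac12-\frac\lambda{6000}$. □

Theorems 3.4 and 4.3(I) prove (1.2). If $m_k$ is nondecreasing, then $\overline m_N=m_N$ and $\underline m_{2k}=m_k$. Hence $\mathcal E_N\to0$ exactly when $m_k=o(k)$.

## 5 Conclusion

For bounded memory, Lipschitz $\phi$, and stepsizes of bounded variation, the last iterate of BOSVS has a dimension-free rate with exponent $\frac12-\Theta(\sigma\rho/(\rho+\beta))$. The line search is therefore slower in the worst case than a fixed stepsize, and the proximal term controls the size of the loss. A memory proportional to the iteration count destroys the uniform rate.

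We have determined the order of the loss but not the exact exponent, and the constants $20$ and $6000$ were not optimized. The lower bound that involves the memory uses a constant trial step; for the BB step we proved only the bound with $m=1$. The examples depend on $N$ and are not total variation problems. Whether total variation itself exhibits the loss remains open.

## References

1. Barzilai, J., Borwein, J.M.: Two point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
2. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer, Dordrecht (1999)
3. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
4. Chen, Y., Hager, W.W., Yashtini, M., Ye, X., Zhang, H.: Bregman operator splitting with variable stepsize for total variation image reconstruction. Comput. Optim. Appl. **54**, 317–342 (2013)
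5. Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Am. J. Math. **93**, 265–298 (1971)
6. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
7. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
8. Gonçalves, M.L.N., Melo, J.G., Alves, M.M.: Pointwise and ergodic convergence rates of a variable metric proximal ADMM. arXiv:1702.06626 (2017)
9. Hager, W.W., Yashtini, M., Zhang, H.: An $O(1/k)$ convergence rate for the variable stepsize Bregman operator splitting algorithm. SIAM J. Numer. Anal. **54**, 1535–1556 (2016)
10. Hager, W.W., Zhang, H.: Inexact alternating direction methods of multipliers for separable convex optimization. Comput. Optim. Appl. **73**, 201–235 (2019)
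11. He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
12. Jang, U., Sun, K., Yin, W., Ryu, E.K.: ALiA: adaptive linearized ADMM. arXiv:2602.15000 (2026)
13. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
14. Malitsky, Y., Pock, T.: A first-order primal-dual algorithm with linesearch. SIAM J. Optim. **28**, 411–432 (2018)
15. Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755–2787 (2010)
16. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proc. 30th International Conference on Machine Learning, pp. 71–79 (2013)
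17. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
18. Zhang, X., Burger, M., Osher, S.: A unified primal-dual algorithm framework based on Bregman iteration. J. Sci. Comput. **46**, 20–46 (2011)
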